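# A Short Proof for Streaming Maximization of Monotone Non-submodular Functions on the Integer Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a monotone function on a bounded integer lattice, with $f(\mathbf 0)=0$ and diminishing-return (DR) ratio $\gamma$. Liu, Chen, Wang and Wu gave a one pass $(1-2^{-\gamma}-\epsilon)$-approximation for maximizing $f$ under a cardinality constraint $k$. We give a short, self-contained proof of their theorem. For each threshold we keep a vector whose average value is at least that threshold. The analysis picks its threshold from the value of the output, so it needs no estimate of the optimum and no separate case for an exhausted budget. For $\epsilon\in(0,1]$ it yields the ratio $\gamma/(1+\gamma+\epsilon)\ge 1-2^{-\gamma}-\epsilon$, with $O(k/\epsilon)$ space and $O(\epsilon^{-1}\log k\log\|\mathbf B\|_\infty)$ oracle queries per element, where $\mathbf B$ is the upper corner of the lattice. The algorithm does not need to know $\gamma$.

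**Keywords:** Streaming algorithm · Cardinality constraint · DR ratio · Integer lattice

## 1 Introduction

A set function is *submodular* if the gain from a new element never increases as the set grows. Such functions appear in data summarization and influence maximization, where the input may be too large to store. A streaming algorithm reads the elements in order and retains only a few. It is judged by its approximation ratio, its memory, its queries per element and its number of passes.

Two extensions of this setting are common. When an element may be chosen several times, sets are replaced by integer vectors. When returns diminish only approximately, the deviation is measured by the DR ratio $\gamma\in[0,1]$ (Definition 1). Together they lead to the problem

$$
\max\ f(\boldsymbol x)\quad\text{s.t.}\quad \boldsymbol x\in\mathbf Z_+^E,\quad \boldsymbol x\le\mathbf B,\quad \|\boldsymbol x\|_1\le k, \tag{1}
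$$

where $E$ is finite, $k$ is a positive integer, and $f$ is monotone with $f(\mathbf 0)=0$. The main theorem of Liu, Chen, Wang and Wu [1, Theorem 3] gives a one pass $(1-2^{-\gamma}-\epsilon)$-approximation for (1). It uses $O(k\epsilon^{-1}\log(k/\gamma))$ space and $O(\epsilon^{-1}\log(k/\gamma)\log\|\mathbf B\|_\infty)$ update time per element, counted in oracle queries.

**Our Contribution.** We prove this theorem by a simpler argument. The proof in [1] passes through three algorithms and five lemmas. The simplest related proof we know is that of Kazemi et al. [4], which treats only submodular set functions. Both proofs locate a threshold from the optimal value, check that the algorithm maintains it, sum the accepted gains, and distinguish whether the budget is exhausted. Two changes remove these steps.

- *We test the whole vector.* For threshold $\tau$ we require $f(\boldsymbol y)\ge\tau\|\boldsymbol y\|_1$. The lower bound usually proved by induction is then the acceptance test itself.
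- *We choose the threshold from the output.* If the output has value $F$, a threshold $\tau>F/k$ is never discarded, and its vector cannot exhaust the budget. Taking $\tau$ just above $F/k$ gives $\gamma(OPT-F)\le(1+\epsilon)F$, which is the whole approximation guarantee.

What remains is a bisection and one telescoping sum. The resulting Theorem 1 matches or improves every bound of [1, Theorem 3], and it uses no outside result.

### 1.1 Additional Related Work

We list the closest results and the ideas taken from them.

**Integer Lattice.** Soma and Yoshida [6] used binary search to decide how many copies of an element to take. Kuhnle et al. [5] observed that, without diminishing returns, it suffices to find any count at which the test changes from success to failure. Our Lemma 1 is their idea with a different test. Lemma 2 is the standard estimate for threshold algorithms, in the form also used in [1,5].

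**Streaming Model.** Geometric thresholds, started only when a large enough singleton appears, come from Sieve-Streaming of Badanidiyuru et al. [3]. Kazemi et al. [4] discard thresholds using the best value found so far, and bound the memory by a geometric series. We borrow both devices, and our algorithm is a variant of theirs. A threshold proportional to the current value divided by $k$ also underlies the $1/4$-approximation of Buchbinder et al. [7].

**Non-submodular Functions.** We use the lattice DR ratio of [5]. For set functions, the streaming ratio $1-2^{-\gamma}-\epsilon$ is due to Wang et al. [8]. As we recall it, the journal version [2] of [1] keeps this ratio and lowers the memory to $O(k/(\gamma\epsilon))$; we have not been able to consult its text.

Section 2 fixes notation and describes the bisection. Section 3 proves the main theorem. Section 4, which is not needed for that proof, applies the same argument to the particular algorithm of [1].

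## 2 Preliminaries

**Notations.** A vector is *feasible* if it satisfies the constraints of (1), and $OPT$ is the optimal value. We write $\chi_e$ for the unit vector of $e$, $\vee$ for the coordinate-wise maximum, and $f_{\boldsymbol y}(\boldsymbol x)=f(\boldsymbol y+\boldsymbol x)-f(\boldsymbol y)$.

Each element $e$ arrives once, together with $B(e)$. Elements with $B(e)=0$ are skipped, so we assume $B(e)\ge1$. As in [1], update time counts evaluations of $f$. A vector is stored as the list of its nonzero coordinates. Logarithms inside $O(\cdot)$ are taken to be at least $1$.

**Definition 1 (DR Ratio [5]).** *The DR ratio of $f$ is the largest $\gamma\in[0,1]$ such that $\gamma f_{\boldsymbol w}(\chi_e)\le f_{\boldsymbol z}(\chi_e)$ whenever $\mathbf 0\le\boldsymbol z\le\boldsymbol w$ and $\boldsymbol w+\chi_e\le\mathbf B$.*

**Definition 2.** *For $\tau>0$, a vector $\boldsymbol y$ is $\tau$-dense if it is feasible and $f(\boldsymbol y)\ge\tau\|\boldsymbol y\|_1$.*

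The zero vector is $\tau$-dense for every $\tau$. Testing density takes at most one query, since feasibility is checked first.

**Bisection.** The following subroutine adds copies of one element to a dense vector.

```
Algorithm 1. Extend(y, e, τ)
Require: a τ-dense vector y with y(e) = 0.
1: a ← 0,  b ← B(e) + 1
2: while b − a > 1 do
3:     c ← ⌊(a + b)/2⌋
4:     if y + c·χ_e is τ-dense then a ← c else b ← c
5: return y + a·χ_e
```

**Lemma 1.** *With at most $\lceil\log_2(B(e)+1)\rceil$ queries, Algorithm 1 returns a $\tau$-dense vector $\boldsymbol z\ge\boldsymbol y$ such that $\boldsymbol z+\chi_e$ is not $\tau$-dense.*

*Proof.* Throughout the loop, $\boldsymbol y+a\chi_e$ is $\tau$-dense and $\boldsymbol y+b\chi_e$ is not. This holds initially because the latter vector is infeasible. Each iteration reduces $b-a$ to at most $\lceil(b-a)/2\rceil$, and the loop ends with $b=a+1$. ∎

## 3 The One Pass Streaming Algorithm

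**Overview of Algorithm.** Let $T=\{(1+\epsilon)^j: j\in\mathbf Z\}$. The algorithm keeps the best vector $\boldsymbol s$ seen so far, and a $\tau$-dense vector $\boldsymbol y_\tau$ for each $\tau\in T$ that has not been discarded. All these vectors start at $\mathbf 0$, and a vector takes no storage until it is first extended.

```
Algorithm 2. Dense-Streaming
Require: oracle f, cardinality k, ε ∈ (0,1].
1: s ← 0;  implicitly, y_τ ← 0 for all τ ∈ T
2: for each arriving element e do
3:     if f(χ_e) > f(s) then s ← χ_e
4:     M ← f(s)
5:     discard every y_τ with τ ≤ M/k
6:     for each τ ∈ T with M/k < τ ≤ M do
7:         y_τ ← Extend(y_τ, e, τ)
8:         if f(y_τ) > f(s) then s ← y_τ
9: return s
```

The value $M$ never decreases, so a discarded vector is never needed again.

**Lemma 2.** *Let $\mathbf 0\le\boldsymbol y\le\mathbf B$ and $\tau>0$. Suppose that for every $e$ with $y(e)<B(e)$ there is a vector $\mathbf 0\le\boldsymbol z\le\boldsymbol y$ with $f_{\boldsymbol z}(\chi_e)<\tau$. Then $\gamma\,(OPT-f(\boldsymbol y))\le k\tau$.*

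*Proof.* Let $\boldsymbol x^*$ be optimal. Move from $\boldsymbol y$ to $\boldsymbol y\vee\boldsymbol x^*$ in at most $k$ unit steps. At a step $\boldsymbol w\to\boldsymbol w+\chi_e$ we have $y(e)\le w(e)<B(e)$. The hypothesis gives a vector $\boldsymbol z\le\boldsymbol y\le\boldsymbol w$, for which $\gamma f_{\boldsymbol w}(\chi_e)\le f_{\boldsymbol z}(\chi_e)<\tau$. Sum over the steps and use $f(\boldsymbol y\vee\boldsymbol x^*)\ge OPT$. ∎

**Theorem 1.** *Let $f$ be monotone with $f(\mathbf 0)=0$ and DR ratio $\gamma\in[0,1]$, and let $\epsilon\in(0,1]$. Then:*

- *Algorithm 2 returns a feasible vector $\boldsymbol s$ with*
$$f(\boldsymbol s)\ \ge\ \frac{\gamma}{1+\gamma+\epsilon}\,OPT\ \ge\ (1-2^{-\gamma}-\epsilon)\,OPT.$$
- *It uses one pass, $O(k/\epsilon)$ space and $O(\epsilon^{-1}\log k\log\|\mathbf B\|_\infty)$ queries per element.*

*Proof.* Only feasible vectors are assigned to $\boldsymbol s$. Let $F$ be the value of the output, and fix any $\tau\in T$ with $\tau>F/k$. Since $M\le F$ throughout, $\boldsymbol y_\tau$ is never discarded. Its final value $\boldsymbol y$ is $\tau$-dense, so line 8 gives

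$$
\tau\|\boldsymbol y\|_1\le f(\boldsymbol y)\le F<k\tau,\qquad\text{and hence}\qquad\|\boldsymbol y\|_1<k.
$$

Consider an element $e$ with $y(e)<B(e)$, and let $\boldsymbol z\le\boldsymbol y$ be the value of $\boldsymbol y_\tau$ just after $e$ is processed. Then $\boldsymbol z$ is $\tau$-dense and $\boldsymbol z+\chi_e$ is not. Indeed, if $\tau\le M$ at that time, this is Lemma 1. If $\tau>M$, then $\boldsymbol z$ is still $\mathbf 0$, and $f(\chi_e)\le M<\tau$.

On the other hand, $\boldsymbol z+\chi_e\le\boldsymbol y+\chi_e$ is feasible. So it must fail the density inequality:

$$
f(\boldsymbol z+\chi_e)<\tau\|\boldsymbol z\|_1+\tau\le f(\boldsymbol z)+\tau .
$$

Lemma 2 and $f(\boldsymbol y)\le F$ now give $\gamma(OPT-F)\le k\tau$. The infimum of $k\tau$ over all $\tau\in T$ with $\tau>F/k$ is at most $(1+\epsilon)F$, also when $F=0$. Therefore

$$
\gamma\,(OPT-F)\le(1+\epsilon)F,
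$$

which is the first inequality of the theorem. The second follows from $2^\gamma\le1+\gamma$ on $[0,1]$:

$$
\frac{\gamma}{1+\gamma+\epsilon}\ \ge\ 1-\frac1{1+\gamma}-\epsilon\ \ge\ 1-2^{-\gamma}-\epsilon. \tag{2}
$$

**Memory and Query Complexity.** The interval $(M/k,M]$ contains at most $N=\lceil\log_{1+\epsilon}k\rceil=O(\epsilon^{-1}\log k)$ thresholds, so Lemma 1 gives the query bound. Only vectors with thresholds in this interval are stored, so the space is $O(k(N+1))$. This already meets the bound of [1].

For the sharper bound, note that after line 5 every stored vector satisfies $\|\boldsymbol y_\tau\|_1\le M/\tau$ with $\tau>M/k$. Their total size is thus at most $k\sum_{j\ge0}(1+\epsilon)^{-j}\le 2k/\epsilon$. Before line 5 is reached again, at most $N=O(k/\epsilon)$ nonzero coordinates are added. Storing $\boldsymbol s$ takes $O(k)$ further space. ∎

## 4 Streaming Algorithm with Known $\gamma$

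Theorem 3 of [1] is worded for a particular algorithm, Algorithm 3 there, which uses the value of $\gamma>0$. For completeness, we show that the same choice of threshold proves that statement as well.

**Overview of Algorithm.** Let $\alpha$ and $\beta$ be the maxima of $f(\chi_e)$ and $f(B(e)\chi_e)$ over the elements seen so far, including the current one. The thresholds are $\tau=\gamma v/(2^\gamma k)$ for $v\in T$. A threshold is active when

$$
L\le\tau\le\beta,\qquad\text{where}\quad L=\frac{\gamma\alpha}{2^\gamma k(1+\epsilon)}.
$$

Vectors start at $\mathbf 0$ and are deleted when $\tau<L$. When $e$ arrives, each active vector $\boldsymbol y$ receives $l$ copies of $e$, where $l$ is a *pivot*. This means that $0\le l\le l_{\max}=\min\{B(e),k-\|\boldsymbol y\|_1\}$ and

$$
f_{\boldsymbol y}(l\chi_e)\ge l\tau,\qquad\text{and}\qquad l=l_{\max}\ \text{ or }\ f_{\boldsymbol y+l\chi_e}(\chi_e)<\tau. \tag{3}
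$$

The bisection of Lemma 1 finds a pivot if its test is replaced by "$c\le l_{\max}$ and $f_{\boldsymbol y}(c\chi_e)\ge c\tau$". The output is the best active vector at the end, or $\mathbf 0$ if there is none.

**Theorem 2.** *Let $f$ be monotone with $f(\mathbf 0)=0$ and DR ratio $\gamma\in(0,1]$, and let $\epsilon\in(0,1]$. Then:*

- *This one pass algorithm returns a feasible vector of value at least $(1-2^{-\gamma}-\epsilon)OPT$.*
- *If each $B(e)$ is replaced on arrival by $\min\{B(e),k\}$, which leaves the feasible vectors unchanged, it uses $O(k\epsilon^{-1}\log(k/\gamma))$ space and $O(\epsilon^{-1}\log(k/\gamma)\log\|\mathbf B\|_\infty)$ queries per element.*

*Proof.* Let $F$ be the output value, and fix a threshold $\tau>\max\{F/k,L\}$, with $L$ at its final value. Its vector is never deleted. While $\tau>\beta$ the vector is $\mathbf 0$, and $l=0$ satisfies (3) because $f(\chi_e)\le\beta$. Thus (3) holds at every arrival.

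Summing the first part of (3) shows that the final vector satisfies $\tau\|\boldsymbol y\|_1\le f(\boldsymbol y)\le F<k\tau$. Hence $\|\boldsymbol y\|_1<k$, and every $e$ with $y(e)<B(e)$ had $l<l_{\max}$. By the second part of (3), Lemma 2 applies. Taking the infimum over $\tau$ and using $\alpha\le OPT$, we get

$$
\gamma(OPT-F)\le(1+\epsilon)\max\{F,kL\}\le\max\{(1+\epsilon)F,\ \gamma2^{-\gamma}OPT\}.
$$

If the first term is the larger, the ratio follows from (2). Otherwise $F\ge(1-2^{-\gamma})OPT$.

**Memory and Query Complexity.** If $B(e)\le k$ for all $e$, Definition 1 gives $\beta\le k\alpha/\gamma$, and so $\beta\le 4k^2L/\gamma^2$. Thus $O(\epsilon^{-1}\log(k/\gamma))$ thresholds are active at any time. Each needs $O(k)$ space and one bisection per element. ∎
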